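# Continuous Sign-Prior Contrasts for ICA Either Use Cumulant Signs or Lose Filtered Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Output kurtoses, summed with the signs of the source kurtoses, form a contrast for independent component analysis (ICA), and other cumulants can replace the kurtosis. We ask what else can. Consider a score of standardized real distributions that takes both signs, is continuous in a Wasserstein metric of finite order, and whose signed sum is maximal at separation for any number of prewhitened sources. We prove a dichotomy. Either its sign, wherever nonzero, is that of one fixed cumulant up to a global flip, or finite moving averages erase a dense subset of one of its two sign classes. An erased source scores exactly zero, even after further filtering or added Gaussian noise. Neither additivity nor differentiability is assumed. The proof constructs filters that give different signals exactly the same marginal law. An explicit contrast, needing only finite variance, shows that the second alternative occurs.**

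***Index Terms*—Blind source separation, characteristic functions, contrast functions, cumulants, independent component analysis, kurtosis.**

## I. Introduction

Independent component analysis (ICA) recovers independent sources from their linear mixtures [1]. In the real, noiseless, prewhitened case, the separator output is

$$\mathbf y=\mathbf G\mathbf s\tag{1}$$

where $\mathbf s$ holds $n$ independent standardized sources and $\mathbf G$ is orthogonal. Zarzoso, Phlypo and Comon [2] proved that $\sum_i\varepsilon_i\kappa_r(y_i)$ is a contrast, where $\kappa_r$ is the cumulant of order $r\ge3$ and $\varepsilon_i$ is the sign of $\kappa_r(s_i)\neq0$. For even $r$, its maximizers also sort the sources by sign. Sign-matched weights of arbitrary magnitude are treated in [3], [4].

High-order cumulants are sensitive to outliers and may not exist, so one would like another notion of sub- and super-Gaussianity with the same guarantees. Locally there is much freedom, since almost any nonlinearity with a suitable sign makes a source a stable solution [5]. Global failures are known for particular choices. Wei [6] exhibits spurious optima for the usual FastICA nonlinearities, and Ge and Ma [7] report spurious likelihood maxima under matched signs. Such examples leave room for a better choice.

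The closest general results are Mattner's [8], [9]: continuous functionals that are *additive* under convolution factor through the cumulants. They do not settle the question, because a contrast satisfies only an inequality.

This letter shows that the inequality suffices. Among continuous signed contrasts, those that do not lose filtered sources must use a cumulant sign as their prior. Section II states the result, Section III gives the construction behind it, and Section IV treats contrasts that need only finite variance. All statements concern population values. Proofs are in the Appendix.

## II. Contrasts Based on the Sign of a Score

Fix a real $q\ge2$ and let $R=\lfloor q\rfloor$. Let $\mathcal P_q$ be the set of laws with zero mean, unit variance and finite $q$th absolute moment. It carries the Wasserstein metric $W_q$, the least $L^q$ distance between variables with the given laws. On $\mathcal P_2$, this metrizes convergence in distribution. We identify variables with their laws and write $\nu$ for a standard Gaussian. Summands are always independent.

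A *score* is a continuous function $J:\mathcal P_q\to\mathbb R$ that takes both signs. Its *classes* are $\mathcal C_\pm=\{\pm J>0\}$, and its criterion is

$$\Psi(\mathbf y)=\sum_{i=1}^n\varepsilon_iJ(y_i),\qquad \varepsilon_i=\operatorname{sign}J(s_i).\tag{2}$$

The score is *admissible* if

$$\Psi(\mathbf G\mathbf s)\le\Psi(\mathbf s)\tag{3}$$

for all $n$, all orthogonal $\mathbf G$ and all sources with nonzero scores. It is *sorting* if, in addition, equality forces $\mathbf G$ to be a signed permutation with $G_{ij}=0$ whenever $\varepsilon_i\ne\varepsilon_j$. In these terms, [2] shows that $\kappa_r$ is admissible, and sorting for even $r$.

A *mixture* is a finite sum $\sum_jg_jx_j$ with $\sum_jg_j^2=1$. A *filter* is a finite unit vector $a$, and a *moving average* is a filter with positive taps. We write $a\star x=\sum_ja_jx_j$, where the $x_j$ are copies of $x$. This is the marginal law of a filtered i.i.d. signal. A law $y$ is *invisible* if

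$$J\big((b\star y)\cos\vartheta+\nu\sin\vartheta\big)=0\quad\text{for all filters }b\text{ and all }\vartheta.$$

A law $x$ is *erasable* if $a\star x$ is invisible for some moving average $a$.

*Proposition 1:* Every admissible score on $\mathcal P_q$ satisfies at least one of the following.

(i) There are an integer $3\le r\le q$ and a sign $\sigma$ such that $\operatorname{sign}J(x)=\sigma\operatorname{sign}\kappa_r(x)$ whenever $J(x)\ne0$.

(ii) The erasable laws are dense in $\mathcal C_+$ or in $\mathcal C_-$.

For a sorting score, the same dichotomy holds with $r$ even.

*Remark:* Suppose that no moving average turns a nonzero score into zero. Then (i) holds, so the sign priors of [2] are the only ones possible. If the score is also sorting, then $q\ge4$. Fourth moments are thus necessary.

*Remark:* Taking $\varepsilon_i$ from the score itself loses no generality when $J(\nu)=0$. Suppose another rule $\varepsilon(x)$, defined on a dense set of laws, makes (3) true. Mixing $N$ copies of $x$ by a normalized Hadamard matrix and letting $N\to\infty$ gives $\varepsilon(x)J(x)\ge0$, by (F2) in the Appendix. By continuity, $J$ is admissible.

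Alternative (ii) is also excluded by ordinary behavior in strong noise.

*Proposition 2:* (a) An admissible score satisfies (i) if, for some $k$, some nonzero polynomial $F$ and all $x\in\mathcal P_q$,

$$J\big(\rho x+\sqrt{1-\rho^2}\,\nu\big)=\rho^kF\big(\kappa_3(x),\dots,\kappa_R(x)\big)+o(\rho^k),\quad\rho\downarrow0.\tag{4}$$

(b) Let $f$ be continuous, not a polynomial of degree at most two, with $|f(v)|\le C(1+|v|^q)$. Then $J(x)=\mathrm Ef(x)-\mathrm Ef(\nu)$ is admissible if and only if, up to a polynomial of degree at most two, $f$ is a multiple of $v^3$, $v^4$ or $v^5-10v^3$.

## III. Exact Matching by Filters

Filters preserve the signs of even cumulants. Up to arbitrarily small perturbations, nothing else keeps two filtered signals apart.

*Proposition 3:* For $x,y\in\mathcal P_q$, the following are equivalent.

(a) $\kappa_r(x)\kappa_r(y)\ge0$ for every even $r\le q$.

(b) Arbitrarily close to $x$ and $y$ in $W_q$, there are laws $x'$ and $y'$ such that $a\star x'$ and $b\star y'$ have exactly the same law for some filters $a$ and $b$.

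*Remark:* For $q<4$, condition (a) always holds. A nearly binary signal and a nearly Laplacian one can then be filtered to identical marginals. The approximate equality given by the central limit theorem would not serve here, since it cannot determine the sign of a small score.

The construction uses one large tap and groups of small taps. Each group controls one cumulant, except for a last group that amplifies a faint heavy-tailed component of $x'$ until it can absorb the remaining discrepancy. Proposition 1 follows by matching a filtered source to a mixture of laws on the boundary of a class.

Three ingredients are borrowed. The first is Khinchin's device of hiding high frequencies with a compactly supported characteristic function [10, Ch. XV]. The second is factorization through signed Lévy measures [11]. The third is the action of filters on power-law Lévy measures, studied in [12].

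## IV. Contrasts for Finite-Variance Sources

For $q=2$, the loss of sources already affects familiar distributions.

*Proposition 4:* For every admissible score on $\mathcal P_2$ there is $\delta_0>0$ such that

$$J\big(\sqrt\delta\,\ell+\sqrt{1-\delta}\,\nu\big)=0$$

for all $0\le\delta\le\delta_0$ and all symmetric infinitely divisible $\ell\in\mathcal P_2$.

Thus, below a fixed signal-to-noise ratio, Laplacian, logistic and finite-variance Student sources all score exactly zero.

Sorting scores on $\mathcal P_2$ do exist. Let $\varphi_x$ be the characteristic function of $x$, and set

$$u_x(t)=t^{-2}\log|\varphi_x(t)|+\tfrac12\quad(0<t\le1),\qquad u_x(0)=0.$$

For $0<\tau\le1/2$, define

$$J^+(x)=\max_{0\le t\le\tau}(2-t)\,[u_x(t)-\tau^4]_+,\qquad J^-(x)=\max_{0\le t\le\tau^2}(2-t)\,[-u_x(t)]_+.\tag{5}$$

*Proposition 5:* $J_\tau=J^+-J^-$ is a sorting score on $\mathcal P_2$. It is negative on every law with $\kappa_4(x)<0$, and positive on every $x\in\mathcal P_6$ with $\kappa_4(x)\ge100\tau^2\,\mathrm Ex^6$.

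*Remark:* Restricted to any $\mathcal P_q$, this score violates (i). Odd orders fail because $J_\tau(-x)=J_\tau(x)$. Even orders fail because rare outliers make $\kappa_r$ positive within either class. Hence (ii) cannot be removed. Nor can its "or" become "and": for $q\ge4$, the open subset $\{\kappa_4<0\}$ of $\mathcal C_-$ contains no erasable law.

The quantity $t^2u_x(t)$ is used for noisy ICA in [13], and proving contrast properties by subadditivity goes back to projection pursuit [14]. The two ranges and the threshold in (5) are chosen to keep the classes disjoint.

## V. Conclusions

Among continuous scores valid for any number of sources, only cumulant signs give priors that survive filtering. Separation and sorting remain possible with finite variance alone, at the price of exactly zero scores on some filtered or noisy sources. The dichotomy constrains the sign of a score, not its magnitude, and does not concern unsigned contrasts such as negentropy. The filters constructed are long, and no bound on their minimal length is claimed.

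## Appendix

Put $M=R+1$ and fix $\alpha\in(q,M)$. By Minkowski's inequality, a mixture depends continuously on its coefficients and component laws. We use three facts.

**(F1)** *The moment vectors of orders $3,\dots,R$ fill a neighborhood of the Gaussian one.* To see this, add to the Gaussian density a small polynomial restricted to $[-1,1]$. Hence every sign pattern of $(\kappa_3,\dots,\kappa_R)$ occurs. Mixing a little of such a law into $x$ gives the vanishing cumulants of $x$ any prescribed signs and preserves the other signs.

**(F2)** *Mixtures of copies of laws from a finite or uniformly bounded subset of $\mathcal P_q$ tend to $\nu$ in $W_q$ as their largest coefficient tends to zero in modulus.* Lindeberg's theorem gives weak convergence. For uniform integrability of the $q$th powers, split each variable into a centered bounded part and a part small in $L^q$. Apply Hoeffding's inequality to the first and the Marcinkiewicz–Zygmund inequality to the second.

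For the third fact, let $\mathcal B$ be the Banach space of real functions with $\|\eta\|=\operatorname{ess\,sup}|v|^{1+\alpha}|\eta(v)|<\infty$, and put

$$h_\eta(t)=\int\Big(e^{\mathrm itv}-\sum_{j=0}^R\frac{(\mathrm itv)^j}{j!}\Big)\eta(v)\,dv.$$

Since $R<\alpha<R+1$, the integral converges and is $O(|t|^\alpha)$. For $a>0$, the invertible operator $D_a\eta(v)=\eta(v/a)/a$ satisfies

$$h_{D_a\eta}(t)=h_\eta(at),\qquad\|D_a\eta\|=a^\alpha\|\eta\|.\tag{6}$$

Let $\omega$ be $h_\eta$ for $\eta(v)=|v|^{-1-\alpha}$, so that $\omega(at)=|a|^\alpha\omega(t)$ for real $a$. Let $\lambda(v)=\min(1,|v|^{-1-\alpha})$, and let $w_\theta$ be compound Poisson with Lévy density $\theta\lambda$. Then $w_\theta\to0$ in $L^q$ as $\theta\to0$. Also, $\log\varphi_{w_\theta}-\theta\omega$ is smooth on $\mathbb R$, because $\lambda$ differs from $|v|^{-1-\alpha}$ only on $[-1,1]$.

Call $y\in\mathcal P_q$ *regular* if $\varphi_y$ has compact support and, near zero,

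$$\log\varphi_y=g_y+\kappa_\alpha(y)\,\omega\tag{7}$$

for a smooth function $g_y$ and a number $\kappa_\alpha(y)>0$. The derivatives of $g_y$ at zero give the cumulants up to order $R$. Mixtures of regular laws are regular.

**(F3)** *Regular laws are dense. So are bounded laws whose characteristic function has no real zero.* Bounded laws are dense, so start from a bounded $x$. For the first claim, add $w_\theta$ and a small multiple of a variable whose density is an even, band-limited Schwartz function, and standardize. For the second, standardize the law with characteristic function $(1-\beta)\varphi_x(t)+\beta e^{\mathrm it}$. A zero requires $e^{-\mathrm it}\varphi_x(t)=-\beta/(1-\beta)$. The imaginary part of the left side is analytic with derivative $-1$ at zero. It has countably many zeros, so only countably many $\beta$ are excluded.

*Lemma 1:* Fix $T>0$ and a smooth even real function $\chi$, equal to one on $[-T,T]$ and supported in $(-2T,2T)$. There is a constant $C$ with the following properties.

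(a) If $f$ is smooth on $[-2T,2T]$, $f(-t)=\overline{f(t)}$, and $f^{(j)}(0)=0$ for $0\le j\le R$, then $\chi f=h_\xi$ for some $\xi\in\mathcal B$ with $\|\xi\|\le C\|f\|_{C^{R+2}}$.

(b) For every $\eta\in\mathcal B$ there is a real $\tilde\eta$ with $|\tilde\eta|\le C\|\eta\|\lambda$ and $\int(e^{\mathrm itv}-1)\tilde\eta(v)\,dv=\chi(t)h_\eta(t)$.

*Proof:* (a) The inverse Fourier transform $\xi$ of $\chi f$ is real and bounded by $C\|f\|_{C^{R+2}}(1+|v|)^{-R-2}$. Its moments up to order $R$ vanish, so $h_\xi=\chi f$.

(b) Let $\zeta$ be the inverse Fourier transform of $\chi$, a Schwartz function, and set

$$\tilde\eta(v)=\int\Big(\zeta(v-w)-\sum_{j=0}^R\frac{(-w)^j}{j!}\zeta^{(j)}(v)\Big)\eta(w)\,dw.$$

For $|w|\le1$, Taylor's theorem bounds the bracket by $C|w|^{R+1}\lambda(v)$. For $|w|>1$, use $|\zeta|*\lambda\le C\lambda$ and $|\zeta^{(j)}|\le C\lambda$. Since $R<\alpha<R+1$, these estimates give the stated bound and justify Fubini's theorem. The Fourier transform of $\tilde\eta$ is therefore $\chi h_\eta$. At $t=0$ this gives $\int\tilde\eta=0$. ∎

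*Lemma 2:* Let $U\subset\mathcal P_q$ be an open neighborhood of $x$. Let $y_2,\dots,y_R$ be regular laws with $\kappa_r(x)\kappa_r(y_r)>0$ for $3\le r\le R$. Then there are $x'\in U$ and a moving average $a$ such that $a\star x'$ is, in law, a mixture of copies of $y_2,\dots,y_R$.

*Proof:* *Step 1: a common band-limited factor.* By (F3), assume that $x$ is bounded and $\varphi_x$ has no real zero. Put

$$z_0=x+w_\theta,\qquad z=z_0+\beta y_2.$$

Fix $\theta,\beta>0$ so small that the standardization of $z$ lies in $U$ and has the cumulant signs of $x$. Both variables have expansions (7), with $\kappa_\alpha(z_0)=\theta$ and $\kappa_\alpha(z)=\theta+\beta^\alpha\kappa_\alpha(y_2)$. The expansion of $z_0$ holds on all of $\mathbb R$. Fix $T$ such that $\varphi_{y_2}(\beta t)=0$ for $|t|\ge T$.

*Step 2: the taps.* Let $K=\{2,\dots,R,\alpha\}$ and $y_\alpha=y_2$. For $k\in K$ and large $L$, set

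$$N_k=\lceil L^{M^2-k^2}\rceil,\qquad d_k=L^{-2(M-k)}.$$

As $L\to\infty$,

$$N_kd_k^{\,r}\sim L^{(M-r)^2-(r-k)^2}.\tag{8}$$

We seek positive numbers $c_k$ such that

$$\kappa_r(z_0)+\kappa_r(z)\sum_{k\in K}N_k(c_kd_k)^r=\sum_{k\in K}N_kd_k^{\,r}\kappa_r(y_k),\qquad r\in K.\tag{9}$$

After division by $L^{(M-r)^2}$, equation $r$ reads $\kappa_r(z)c_r^r-\kappa_r(y_r)+o(1)=0$, uniformly for bounded $(c_k)$. Each ratio $\kappa_r(y_r)/\kappa_r(z)$ is positive. So, on a fixed box $[c_*,1/c_*]^K$ with $c_*$ small, the left side has opposite signs on the two faces normal to coordinate $r$, for all large $L$. The Poincaré–Miranda theorem gives a solution in this box.

*Step 3: the remainder.* For large $L$, the function

$$f(t)=\sum_kN_k\big[\log\varphi_{y_k}(d_kt)-\log\varphi_z(c_kd_kt)\big]-\log\varphi_{z_0}(t)$$

is defined on $[-2T,2T]$. Equation (9) with $r=\alpha$ cancels the $\omega$ terms, so $f$ is smooth. The other equations and the zero means give $f^{(j)}(0)=0$ for $j\le R$. By (8), $\sum_kN_kd_k^M\to0$. Hence the derivatives of $f$ of orders $R+1$ and $R+2$ are bounded independently of $L$, and so are the lower ones by Taylor's theorem. Lemma 1(a) gives $\chi f=h_\xi$ with $\|\xi\|=O(1)$.

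Consider the operator $A=I+\sum_kN_kD_{c_kd_k}$ on $\mathcal B$. By (6), its term $k=\alpha$ is $\Lambda$ times an invertible isometry, where $\Lambda=N_\alpha(c_\alpha d_\alpha)^\alpha$. By (8), $\Lambda\to\infty$ and all other terms have norm $o(\Lambda)$. Thus $A$ is invertible for large $L$, with $\|A^{-1}\|\le2/\Lambda$. The function $\eta=A^{-1}\xi$ satisfies $\|\eta\|\to0$ and

$$h_\eta(t)+\sum_kN_kh_\eta(c_kd_kt)=f(t),\qquad|t|\le T.\tag{10}$$

*Step 4: the perturbed source.* Lemma 1(b) gives $|\tilde\eta|\le\gamma\lambda$ with $\gamma\to0$. Once $\gamma<\theta$, define $z'$ by replacing $w_\theta$ in $z$ with the compound Poisson variable of Lévy density $\theta\lambda+\tilde\eta$. Then

$$\varphi_{z'}=\varphi_z\exp(\chi h_\eta),$$

so $z'$ has the mean and variance of $z$. Each of the two compound Poisson variables is $w_{\theta-\gamma}$ plus a part with Lévy density at most $2\gamma\lambda$. Hence $z'\to z$ in $W_q$, and the standardization $x'$ of $z'$ lies in $U$ for large $L$.

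With $z'_{kj}$ and $y_{kj}$ denoting copies of $z'$ and $y_k$, compare

$$z'+\sum_kc_kd_k\sum_{j=1}^{N_k}z'_{kj}\qquad\text{and}\qquad\beta y_2+\sum_kd_k\sum_{j=1}^{N_k}y_{kj}.$$

Their characteristic functions agree for $|t|\le T$ by (10). For $|t|>T$, both contain the vanishing factor $\varphi_{y_2}(\beta t)$. The two laws coincide, and normalizing their variance proves the lemma. ∎

Let $m_N$ denote the moving average with $N$ equal taps.

*Lemma 3:* For an admissible score, there is a sign $\varepsilon$ with the following property. For every finite subset $\mathcal F$ of the boundary $\partial\mathcal C_\varepsilon$, there is $N$ such that $m_N\star y$ is invisible for every mixture $y$ of copies of laws in $\mathcal F$.

*Proof:* By continuity, (3) holds whenever each $s_i$ lies in the closure of $\mathcal C_{\varepsilon_i}$. Boundary laws have score zero. Write $y=\sum_{j\le k}g_js_j$, and take an orthogonal $\mathbf G$ with first row $g$. We first show that $J(m_N\star y)=0$.

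Suppose $\nu$ lies in the closures of both classes. Take either $\varepsilon$, and adjoin $k$ Gaussian sources, which may carry any signs. Send the Gaussians to the first $k$ outputs and $\mathbf G\mathbf s$ to the last $k$. With suitable signs, (3) gives $\sum_i|J((\mathbf G\mathbf s)_i)|\le0$. So $N=1$ works.

Otherwise, choose $\varepsilon$ such that $\varepsilon J\ge0$ near $\nu$. By (F2), there is a power of two $N$, depending only on $\mathcal F$, such that $\varepsilon J\ge0$ on all mixtures from $\mathcal F$ with coefficients of modulus at most $N^{-1/2}$. Let $\mathbf H$ be a normalized Hadamard matrix with first row $m_N$. Apply $\mathbf H\otimes\mathbf G$ to $N$ copies of $\mathbf s$, with all signs equal to $\varepsilon$. The left side of (3) has nonnegative terms and the right side is zero. Every term vanishes, including that of the first output $m_N\star y$.

In either case, $b\star(m_N\star y)=m_N\star(b\star y)$ has the same form, so it has score zero. Gaussian noise is covered by continuity, since it is a limit of averages of copies of $m_N\star y$. ∎

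*Proof of Proposition 1:* Take $\varepsilon$ from Lemma 3, and let $\mathcal Y$ be the set of regular laws in $\partial\mathcal C_\varepsilon$. If $x\in\mathcal C_\varepsilon$ and $x'\notin\mathcal C_\varepsilon$ are regular, the arc $x\cos\vartheta+x'\sin\vartheta$, $0\le\vartheta\le\pi/2$, meets $\mathcal Y$. In particular, $\mathcal Y\neq\emptyset$.

Call the sets $\{\pm\kappa_r>0\}$, $3\le r\le R$, *half-spaces*, and call one *free* if it misses $\mathcal Y$. An arc with both ends in a half-space stays in it. So the regular laws of a free half-space are either all inside $\mathcal C_\varepsilon$ or all outside it.

*Case 1: two opposite half-spaces are free.* Let $r$ be their order. By (F1) and (F3), each class contains a regular law with $\kappa_r\ne0$. Thus one of the two half-spaces, $H$, has all its regular laws in $\mathcal C_\varepsilon$, and the other, $H'$, has none there. By density, the open set $\mathcal C_{-\varepsilon}$ misses $\overline H$, and $\mathcal C_\varepsilon$ misses $\overline{H'}$. Both closures contain $\{\kappa_r=0\}$ by (F1). This proves (i).

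If $r$ is odd, take a regular $x\in\mathcal C_{-\varepsilon}$. Then $-x\in\mathcal C_\varepsilon$. For sources with laws $x$ and $-x$, the output $(-s_2,-s_1)$ gives equality in (3). The score is then not sorting.

*Case 2: no two opposite half-spaces are free.* By (F1) and (F3), any two free half-spaces share a regular law. The regular laws in the union $V$ of the free half-spaces are therefore all inside $\mathcal C_\varepsilon$ or all outside it. Hence one class, $\mathcal C$, misses the open set $V$.

Let $U\subset\mathcal C$ be open and nonempty. Choose $x\in U$ with $\kappa_3(x),\dots,\kappa_R(x)$ nonzero. No half-space containing $x$ is free, so there are $y_r\in\mathcal Y$ with $\kappa_r(x)\kappa_r(y_r)>0$ for $3\le r\le R$. Take any $y_2\in\mathcal Y$. Lemma 2 gives $x'\in U$ and a moving average $a$, and Lemma 3 shows that $m_N\star(a\star x')$ is invisible. This is a moving average of $x'$, which proves (ii). ∎

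*Proof of Proposition 2:* (a) If (ii) held, some erasable law would have $\kappa_3,\dots,\kappa_R$ all nonzero. The same would be true of an invisible moving average $y$ of it. By (4), $F$ would vanish at $\big(\kappa_r(y)\sum_jb_j^r\big)_{3\le r\le R}$ for every filter $b$. At $R-1$ distinct positive taps, the power sums of orders $2,\dots,R$ have a nonsingular Vandermonde Jacobian. These points therefore cover an open set, forcing $F=0$.

(b) The three polynomials give $\kappa_3,\kappa_4,\kappa_5$, which are admissible by [2]. For the converse, note that $J$ takes both signs for any nonquadratic $f$. Indeed, the Gaussian density can be perturbed in both directions by a bounded, compactly supported function orthogonal to $1,v,v^2$ but not to $f$.

Let $H_j$ be the monic Hermite polynomials, $f_j=\mathrm E[f(\nu)H_j(\nu)]$, and $k\ge3$ the least index with $f_k\ne0$. By Mehler's formula, the $j$th derivative of $\mathrm Ef(\rho v+\sqrt{1-\rho^2}\nu)$ at $\rho=0$ is $f_jH_j(v)$. For $|\rho|\le1/2$, each derivative is polynomially bounded in $v$. Increasing $q$ preserves admissibility, so we may assume that (4) holds with $F=f_k\mathrm EH_k(x)/k!$. This polynomial is nonzero, because $\mathrm EH_k$ is $\kappa_k$ plus a polynomial in lower cumulants. Thus (i) holds for some $r$.

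By (i), $J=0$ on $\{\kappa_r=0\}$. Conversely, $J$ is affine in the law, so each of its zeros is a limit of both classes and has $\kappa_r=0$. Hence $\{\kappa_r=0\}=\{J=0\}$ is convex. In terms of moments, $\kappa_r=\mu_r-P(\mu_3,\dots,\mu_{r-2})$, and by (F1) convexity forces the polynomial $P$ to be affine. For $r\ge6$ it contains $\mu_3\mu_{r-3}$, so $r\le5$.

Now $J$ and $\kappa_r$ are affine, take both signs and have the same zeros. They are therefore proportional, say $J=c\kappa_r=c\,\mathrm EH_r$. By the perturbation argument above, $f-cH_r$ has degree at most two. ∎

*Proof of Proposition 3:* Nonzero even cumulants keep their signs under filters and small perturbations, so (b) implies (a). Assume (a). By (F1) and (F3), we may perturb $x$ and $y$ so that their cumulants of orders $3,\dots,R$ are nonzero, the even ones agree in sign, and $y$ is regular. Apply Lemma 2 with $y_r=y$ for even $r$ and the appropriate $y_r=\pm y$ for odd $r$. ∎

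*Proof of Proposition 4:* Choose bounded laws $v_\pm\in\mathcal C_\pm$. Take $\delta_0$ so small that $\sqrt{1-\delta}\,v_\pm+\sqrt\delta\,w\in\mathcal C_\pm$ for all $w\in\mathcal P_2$ and $\delta\le\delta_0$.

Fix a sign $\varepsilon$ and a power of two $N$. Infinite divisibility gives $\ell=m_N\star\ell_N$ with $\ell_N\in\mathcal P_2$ symmetric. Some $v_N$ on the arc from $v_+$ to $v_-$ satisfies $\sqrt{1-\delta}\,v_N+\sqrt\delta\,\ell_N\in\partial\mathcal C_\varepsilon$. Mix $N$ copies of this law by a normalized Hadamard matrix. By (3) and the symmetry of $\ell_N$, some row $b$ satisfies

$$\varepsilon J\big(\sqrt{1-\delta}\,(b\star v_N)+\sqrt\delta\,\ell\big)\le0.$$

The $v_N$ are uniformly bounded, so $b\star v_N\to\nu$ by (F2). Taking the limit for both signs proves the claim. ∎

*Proof of Proposition 5:* Let $\tilde x$ be the difference of two copies of $x$, so that $|\varphi_x(t)|^2=\mathrm E\cos t\tilde x$. We have $|\varphi_x|\ge1/2$ on $[0,1]$ and $0\le(1-\cos t\tilde x)/t^2\le\tilde x^2/2$. Uniform integrability makes $u_x(t)$ jointly continuous on $\mathcal P_2\times[0,1]$. Hence $J^\pm$ are continuous.

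*Disjointness.* Let $\pi_0(v)=\cos v-1+v^2/2$. We need, for $0\le a\le1$,

$$a^4\pi_0(v)\le\pi_0(av)\le2a^2\pi_0(v).\tag{11}$$

For the first inequality, $4\pi_0-v\pi_0'$ vanishes at zero and has derivative $v(2+\cos v)-3\sin v$. This is nonnegative for $v\ge0$, because $v-3\sin v/(2+\cos v)$ has derivative $(1-\cos v)^2/(2+\cos v)^2$. So $\pi_0(v)/v^4$ is nonincreasing. For the second, $2\pi_0(v)/v^2=1-4\sin^2(v/2)/v^2$ increases on $(0,2\pi]$ and stays in $[1/2,1]$ afterwards.

Put $B(t)=\mathrm E\pi_0(t\tilde x)=|\varphi_x(t)|^2-1+t^2$. If $J^-(x)>0$, then $u_x(t_0)<0$ for some $0<t_0\le\tau^2$, whence $B(t_0)<t_0^4/2$.

- For $t_0\le t\le\tau$, (11) gives $B(t)\le t^4/2$. Then $|\varphi_x(t)|^2\le e^{-t^2}+t^6/6$, so $u_x(t)\le t^4/4$.
- For $0<t\le t_0$, (11) gives $2t^2u_x(t)\le B(t)\le t^2t_0^2$, so $u_x(t)\le\tau^4/2$.

Thus $J^-(x)>0$ implies $J^+(x)=0$.

*Domination and sorting.* For $y=\sum_jg_js_j$, we have $u_y(t)=\sum_jg_j^2u_{s_j}(|g_j|t)$. Convexity of $[\cdot]_+$ and $2-t\le2-|g_j|t$ give

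$$J^\pm(y)\le\sum_jg_j^2J^\pm(s_j).\tag{12}$$

A positive maximum in (5) is attained at some $t>0$. So (12) is strict when its right side is positive and all $|g_j|<1$. By (12) and disjointness,

$$\Psi(\mathbf G\mathbf s)\le\sum_iJ^{\varepsilon_i}(y_i)\le\sum_{i,j:\,\varepsilon_i=\varepsilon_j}G_{ij}^2|J_\tau(s_j)|\le\Psi(\mathbf s).$$

Equality in the last step forces $G_{ij}=0$ for $\varepsilon_i\ne\varepsilon_j$. Equality in (12) then forces every row to be a signed coordinate vector.

*Signs.* If $\kappa=\kappa_4(x)<0$, then $u_x(t)=\kappa t^2/24+o(t^2)$ gives $J^-(x)>0$. Suppose instead that $\kappa\ge100\tau^2\mathrm Ex^6$. Since $\kappa^2\le(\mathrm Ex^4)^2\le\mathrm Ex^6$, we have $\kappa\tau^4\le1$. The sixth-order Taylor bound for the cosine gives

$$|\varphi_x(\tau)|^2\ge e^{-\tau^2}+\frac{\kappa\tau^4}{12}-\frac{64\tau^6\mathrm Ex^6}{720}\ge e^{-\tau^2}\Big(1+\frac{\kappa\tau^4}{13}\Big).$$

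Hence $u_x(\tau)\ge\kappa\tau^2/28>\tau^4$, and $J^+(x)>0$. Finally, a law with almost all its mass at zero has $u_x(\tau)$ close to $1/2$. So $J_\tau$ takes both signs for every $0<\tau\le1/2$. ∎
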